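# Constant-Speed Cruising on Lane-Free Closed Roads: Densest Sheared Packings, Asymptotic Capacity and the Return of Lanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known cruise controllers for a lane-free ring-road bring every collision-free fleet to constant-speed motion parallel to the road. The paper asks how many identical vehicles can reach such a motion on an arbitrary smooth closed road of constant width, and how they must be arranged. Varying curvature shears a cruising fleet during every lap. We prove that the densest packing of equal disks that withstands a simple shear of range $\gamma$ covers the fraction $\frac{\pi}{12}\big(2\sqrt{3+\gamma^2}-\gamma\big)$ of the plane for $\gamma\le1$, and $\frac{\pi}{4}$ for $\gamma\ge1$. This gives the exact leading term of the cruising capacity of a fixed road as the safety distance tends to zero. In that limit the advantage over lanes is 15.5% on a ring-road, smaller on every other road, and zero beyond a sharp threshold. On every non-circular road, a fleet cruising near capacity must locally form files. Decentralized controllers attain the capacity from an explicit open set of initial states.

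## 1. Introduction

In lane-free traffic, automated vehicles may use the whole surface of the road, see [14]. Cruise controllers with safety and convergence guarantees have been derived from Control Lyapunov Functions (CLFs) for straight roads and for roads of variable width, see [7], [8], [9] and the survey [10]. Higher capacity is a main motivation for removing lanes. Estimates for street segments and intersections can be found in [12].

Theodosis, Karafyllis and Papageorgiou [17] solved the cruise control problem on a ring-road; see [13] for an application to roundabouts. Under their controllers, the accelerations and the deviations from the road direction tend to zero for every fleet that fits on the road. They also suggest treating other closed roads of constant width by a change of coordinates. A change of coordinates, however, need not preserve distances or constant speeds. It is therefore natural to ask how many vehicles can cruise on a non-circular road, and whether this number still exceeds what lanes provide.

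The question leads to a problem in discrete geometry: how dense can a disk packing be if it must remain a packing while its centers are sheared? That dense packings must dilate under shear was observed by Reynolds [15]. Layered arrangements are familiar from experiments, geometric models and simulations of sheared hard particles, see [1], [16]. Packings that withstand a given shear are also the absorbing states of the model in [4]. We know of no earlier determination of their maximal density.

The closest rigorous results are the hexagonal bound $\pi/\sqrt{12}$ (see [6]), the bound $\pi/4$ for totally separable packings [5], and the interpolation between the two by Bezdek and Lángi [2]. Our extremal lattices, at their extreme shear, are those of [2], but our hypothesis concerns only nearby pairs and supplies no separating lines. We use the classical method of saturation and Delaunay triangulation (see [3], [6]). Obtuse triangles are compensated by their neighbors, an idea that also underlies the Molnár decomposition used in [2].

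In this paper we consider identical vehicles on a smooth closed road of constant width, and obtain:

(i) a necessary and sufficient condition for a fleet of given size to be able to cruise, with decentralized controllers that work on an explicit open set whenever the condition holds (Theorem 1);

(ii) the maximal density of disk packings that withstand a shear of any given range, with no lattice assumption, and the local structure of nearly optimal packings (Theorem 2);

(iii) the cruising capacity of a fixed road, up to a relative error $O(\sqrt L)$ as the safety distance $L$ tends to zero (Theorem 3);

(iv) a proof that, in the same limit, almost all vehicles of a fleet near capacity drive in files, unless the road is a ring-road (Theorem 4).

For the Euclidean safety distance, lanes are asymptotically optimal exactly when, along every curve parallel to the boundary, the deviation of the heading from uniform rotation ranges over at least one radian. One straight stretch as long as 16% of the outer boundary is enough. All capacity bounds concern motions in which accelerations and relative orientations tend to zero, as required in [17].

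Section 2 sets up the model and Section 3 states the results. Section 4 compares them with the circular case, and Section 5 gives examples. Section 6 contains the proofs and Section 7 concludes.

**Notation.**

∗ $|x|$ is the Euclidean norm, $x_+=\max(x,0)$, and $\#P$ is the cardinality of $P$.

∗ $Z=[R_{in},R_{out}]\times(\mathbb R/2\pi\mathbb Z)$. For $z=(r,\varphi)\in Z$ and $\alpha\in\mathbb R$, we write $z+\alpha=(r,\varphi+\alpha)$. Differences of angular coordinates are taken in $(-\pi,\pi]$.

∗ $S_\tau(x,y)=(x+\tau y,y)$ is the simple shear of $\mathbb R^2$, and $m_\gamma(u)=\min_{|\tau|\le\gamma/2}|S_\tau u|$.

∗ Constants in $O(\cdot)$ depend only on the road and on the weight $p$ in (2.5).

## 2. Model and Problem Formulation

Let the inner boundary be a $C^\infty$ simple closed curve $X_0(\zeta)$ of length $2\pi R_{in}$, parametrized counterclockwise by arc length. It need not be convex. Write its outward normal as $\nu=(\cos\vartheta,\sin\vartheta)$, with $\vartheta(0)=0$ and $\vartheta(\zeta+2\pi R_{in})=\vartheta(\zeta)+2\pi$. The road consists of the points

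$$X=X_0(\zeta)+(r-R_{in})\nu(\zeta),\qquad r\in[R_{in},R_{out}],\tag{2.1}$$

and we assume that (2.1) is a smooth embedding of the closed annulus.

The parallel curve with label $r$ has length $2\pi r$. We denote its curvature by $\kappa$, and define the phase $\varphi$ and the heading deviation $\beta$ by

$$r\varphi=\zeta+(r-R_{in})\vartheta(\zeta),\qquad \beta=\varphi-\vartheta.\tag{2.2}$$

Thus $r\varphi$ is arc length on the parallel curve, and $X,\beta,\kappa$ are smooth functions on $Z$. Differentiating (2.1) and (2.2) gives

$$dX=(r\,d\varphi+\beta\,dr)X_0'+\nu\,dr,\qquad \frac{\partial\beta}{\partial\varphi}=1-r\kappa.\tag{2.3}$$

On a ring-road, $(r,\varphi)$ are polar coordinates and $\beta\equiv0$.

Vehicle $i$ has position $z_i=(r_i,\varphi_i)$, speed $v_i$, length $\sigma_i$, and orientation $s_i$ relative to the road direction. Its inputs are the acceleration $F_i$ and the steering angle $\delta_i$. By (2.3), the bicycle model reads

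$$\begin{aligned}\dot r_i&=-v_i\sin s_i, &\dot\varphi_i&=\frac{v_i}{r_i}\big(\cos s_i+\beta(z_i)\sin s_i\big),\\ \dot s_i&=\frac{v_i}{\sigma_i}\tan\delta_i-\kappa(z_i)v_i\cos s_i,\qquad &\dot v_i&=F_i,\end{aligned}\tag{2.4}$$

for $i=1,\dots,n$. Given a weight $p\ge1$, let

$$d(z,\tilde z)=\sqrt{|X(z)-X(\tilde z)|^2+(p-1)(r-\tilde r)^2},\qquad d_{i,j}=d(z_i,z_j).\tag{2.5}$$

On a ring-road, (2.4) and (2.5) are the model and the distance of [17].

Fix $L>0$, $v_{\max}>0$, $\Theta\in(0,\pi/2)$ and $\omega^*\in(0,v_{\max}/R_{out})$. The state $w=(z_i,s_i,v_i)_{i=1}^n$ must lie in

$$\Omega=\{w:\ R_{in}<r_i<R_{out},\ |s_i|<\Theta,\ 0<v_i<v_{\max},\ d_{i,j}>L\ \text{ for all } i \text{ and } j\ne i\}.\tag{2.6}$$

On a ring-road, the controllers of [17] achieve the following from every state in $\Omega$ (see Theorems 1, 2 and (3.34) there).

(P1) The solution exists for all $t\ge0$ and stays in a compact subset of $\Omega$.

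(P2) For all $i$, $s_i\to0$, $F_i\to0$, $\dot s_i\to0$ and $v_i/r_i\to\omega^*$ as $t\to+\infty$.

For our upper bounds we require less. A **cruise** is a solution of (2.4), under arbitrary continuous inputs, that satisfies (P1) together with $s_i\to0$ and $F_i\to0$ for all $i$. The **cruising capacity** $N(L)$ is the largest $n$ for which a cruise exists. The **static capacity** $N_0(L)$ is the largest $n$ for which $\Omega\neq\emptyset$.

Lanes of width $L/\sqrt p$, filled with spacing $L$, hold to leading order

$$N_{lane}(L):=\frac{\pi\sqrt p\,(R_{out}^2-R_{in}^2)}{L^2}\tag{2.7}$$

vehicles.

**Problem Statement:** Determine $N(L)$, compare it with $N_0(L)$ and $N_{lane}(L)$, describe the fleets that nearly attain it, and achieve (P1), (P2) by decentralized feedback for every $n\le N(L)$.

## 3. Main Results

### 3.1 Preliminaries

Define the **shear range** of the road and the **swept distance** by

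$$\gamma(r)=\frac{\max_\varphi\beta(r,\varphi)-\min_\varphi\beta(r,\varphi)}{\sqrt p},\qquad D(z,\tilde z)=\min_{\alpha}d(z+\alpha,\tilde z+\alpha).\tag{3.1}$$

Moving the origin of $\zeta$ adds functions of $r$ to $\varphi$ and $\beta$, so it affects neither $\gamma$ nor $D$. The function $\gamma$ is Lipschitz. By (2.3), it vanishes at some $r$ exactly when that parallel curve is a circle. Hence $\gamma\equiv0$ on a ring-road, and $\min_r\gamma(r)>0$ on every other road.

Put $D_{i,j}=D(z_i,z_j)$ and define the open set

$$\Omega^*=\{w\in\Omega:\ D_{i,j}>L\text{ for all }i\ne j\}.\tag{3.2}$$

For $r_0\in[R_{in},R_{out}]$, let $\beta_0$ be the midpoint of the range of $\beta(r_0,\cdot)$, and define the linear map

$$\Phi_{r_0}(r,\varphi)=(r_0\varphi+\beta_0r,\ \sqrt p\,r).$$

The first lemma shows that, on a small scale, a lap acts on the fleet as a simple shear.

**Lemma 1:** *There exist $c_0,C_0>0$, depending only on the road and $p$, such that for all $z,\tilde z\in Z$ and $r_0\in[R_{in},R_{out}]$,*

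$$\max\big(c_0|\tilde z-z|,\ \sqrt p\,|\tilde r-r|\big)\le D(z,\tilde z)\le d(z,\tilde z)\le C_0|\tilde z-z|,\tag{3.3}$$

$$\big|D(z,\tilde z)-m_{\gamma(r_0)}\big(\Phi_{r_0}(\tilde z-z)\big)\big|\le C_0\big(|r-r_0|+|\tilde z-z|\big)\,|\tilde z-z|.\tag{3.4}$$

### 3.2 The Cruise Controller

We adapt the pseudo-relativistic design of [8], [17]. The new step is to average the interaction potential over one lap.

Let $U\ge0$ be a $C^2$ function on $(R_{in},R_{out})$ that tends to $+\infty$ at both ends. Let $V\ge0$ be a non-increasing $C^2$ function on $(L,+\infty)$ that vanishes on $[\lambda,+\infty)$ for some $\lambda>L$ and satisfies $\int_L^\lambda V=+\infty$. The potential $(\lambda-d)_+^3/(d-L)$ of [17] is an example. Set

$$\bar V(z,\tilde z)=\frac1{2\pi}\int_0^{2\pi}V\big(d(z+\alpha,\tilde z+\alpha)\big)\,d\alpha,\qquad W=\sum_iU(r_i)+\sum_{i<j}\bar V(z_i,z_j).$$

With $e_i=v_i/r_i-\omega^*$ and a constant $A>0$, the CLF is

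$$H(w)=\sum_i\frac{e_i^2}{2v_i(v_{\max}-v_i)}+W+A\sum_i\left(\frac1{\cos s_i-\cos\Theta}-\frac1{1-\cos\Theta}\right).\tag{3.5}$$

**Lemma 2:** *The function $H$ is $C^2$ on $\Omega^*$, and its sublevel sets are compact subsets of $\Omega^*$.*

For gains $\mu_1,\mu_2>0$, the controller is

$$F_i=-\frac1{q_i}\Big(\mu_1e_i+\frac{\partial W}{\partial\varphi_i}\Big),\tag{3.6}$$

$$\delta_i=\tan^{-1}\Big(\sigma_i\kappa(z_i)\cos s_i-\frac{\sigma_i(\cos s_i-\cos\Theta)^2}{Av_i}\big(\mu_2\sin s_i+v_i\Lambda_i\big)\Big),\tag{3.7}$$

where

$$q_i=\frac{v_i(v_{\max}-r_i\omega^*)+r_i\omega^*(v_{\max}-v_i)}{2r_iv_i^2(v_{\max}-v_i)^2}>0,$$

$$\Lambda_i=\frac{e_i}{r_i^2(v_{\max}-v_i)}+\frac{\beta(z_i)-\tan(s_i/2)}{r_i}\,\frac{\partial W}{\partial\varphi_i}-\frac{\partial W}{\partial r_i}.$$

By (3.3), a vehicle needs only the road map, its own state, and the positions of the vehicles within distance $C_0\lambda/c_0$.

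### 3.3 Sheared Packings

For $\gamma\ge0$, call $P\subset\mathbb R^2$ **$\gamma$-admissible** if $m_\gamma(u-\tilde u)\ge1$ for all distinct $u,\tilde u\in P$. This means that the disks of unit diameter centered at $S_\tau P$ form a packing for every $|\tau|\le\gamma/2$. Define

$$h(\gamma)=\begin{cases}\dfrac{3}{2\sqrt{3+\gamma^2}-\gamma},&0\le\gamma\le1,\\[2mm]1,&\gamma\ge1.\end{cases}\tag{3.8}$$

On $[0,1]$, $h$ is the inverse of the increasing function

$$g:[\sqrt3/2,1]\to[0,1],\qquad g(x)=\frac{1-2\sqrt{1-x^2}}{x}.\tag{3.9}$$

A point $u\in P$ is **$\varepsilon$-regular** if $P$ has a point within distance $\varepsilon$ of each of the two points $u\pm(1,0)$, and of each of the two segments $u+[-1,1]\times\{\pm h(\gamma)\}$.

### 3.4 Statements of Main Results

**Theorem 1:** *(a) Every cruise satisfies $\liminf_{t\to+\infty}D_{i,j}(t)>L$ for all $i\ne j$. In particular, it eventually stays in $\Omega^*$.*

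*(b) For every $w(0)\in\Omega^*$, the closed-loop system (2.4), (3.6), (3.7) has a unique solution. This solution stays in $\Omega^*$ and satisfies (P1) and (P2).*

*Consequently, a cruise of $n$ vehicles exists if and only if $\Omega^*\ne\emptyset$.*

**Theorem 2:** *(a) Let $\gamma\ge0$ and $M>0$. Every $\gamma$-admissible set $P\subset[0,M]^2$ satisfies*

$$\#P\le\frac{(M+2)^2}{h(\gamma)}.$$

*The lattice generated by $(1,0)$ and $(1/2,h(\gamma))$ is $\gamma$-admissible. Hence the maximal density of a disk packing with $\gamma$-admissible centers is $\pi/(4h(\gamma))$.*

*(b) For every $\gamma_0\in(0,1]$ and $\varepsilon\in(0,1/10]$ there exists $K>0$ with the following property. If $\gamma\ge\gamma_0$ and $P\subset[0,M]^2$ is $\gamma$-admissible, then all but at most $K\big((M+2)^2-h(\gamma)\#P\big)$ points of $P$ are $\varepsilon$-regular.*

**Theorem 3:** *Fix a road as in Section 2 and $p\ge1$, and let*

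$$G=\frac{2}{R_{out}^2-R_{in}^2}\int_{R_{in}}^{R_{out}}\frac{r\,dr}{h(\gamma(r))}.\tag{3.10}$$

*Then, as $L\to0$,*

$$N(L)=G\,N_{lane}(L)+O(L^{-3/2}),\qquad N_0(L)=\frac2{\sqrt3}N_{lane}(L)+O(L^{-3/2}).\tag{3.11}$$

**Theorem 4:** *Fix $p\ge1$ and a road that is not a ring-road. For every $\varepsilon>0$ there exist $K,L_0>0$ such that the following holds for all $L\le L_0$, all $n$ and all $w\in\Omega^*$. With at most $K\big(N(L)-n+L^{-3/2}\big)$ exceptions, each vehicle $i$ has, for each choice of sign, neighbors $j$ and $k$ with*

$$\sqrt p\,|r_j-r_i|\le\varepsilon L,\qquad|r_i(\varphi_j-\varphi_i)\mp L|\le\varepsilon L,\tag{3.12}$$

$$\big|\sqrt p\,(r_k-r_i)\mp h(\gamma(r_i))L\big|\le\varepsilon L,\qquad D_{i,k}\le2L.\tag{3.13}$$

If $n=(1-o(1))N(L)$, the exceptions form a vanishing fraction of the fleet. Every other vehicle has one neighbor directly ahead and one directly behind. The lateral spacing of these files is $h(\gamma(r))L/\sqrt p$, which is a full lane width when $\gamma(r)\ge1$.

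**Corollary 1:** *(a) $N(L)/N_0(L)\to1$ as $L\to0$ if and only if the road is a ring-road. On any other road, for all small $L$, there are fleet sizes for which $\Omega\ne\emptyset$ but no inputs achieve (P1), (P2) from any initial state.*

*(b) $N(L)/N_{lane}(L)\to1$ if and only if $\gamma(r)\ge1$ for all $r$. This holds whenever the road contains a straight stretch of length at least $\sqrt p\,R_{out}$.*

A longer straight stretch gives a bound with no limit and no error term.

**Proposition 1:** *Suppose that the road contains a straight stretch of length at least $2\sqrt p\,R_{out}+L$. Let $R_k=R_{out}-kL/\sqrt p$. Then $N(L)\le\sum_k2\pi R_k/L$, where the sum is over the integers $k\ge0$ with $R_k>R_{in}$.*

The right-hand side is the total length of the lanes $r=R_k$, divided by $L$.

**Remark:** (i) The upper bounds cover centralized, time-varying and open-loop strategies, and allow different vehicles to have different lap times.

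(ii) By (3.3), $\Omega^*$ contains every state of $\Omega$ in which all $d_{i,j}$ exceed $C_0L/c_0$. We do not claim that $\Omega^*$ is the largest set from which a cruise can start.

(iii) Theorem 4 is local. It does not assert that the files close up around the road.

## 4. Differences with the Ring-Road Case

D1. *Rigidity:* On a ring-road, a common phase shift is a rotation. Hence $D=d$, $\Omega^*=\Omega$ and $N(L)=N_0(L)$ for every $L$. On other roads the shift preserves area, by (2.3), but not distance.

D2. *Change of coordinates:* The coordinates $(r,\varphi)$ identify every road of Section 2 with a ring-road of the same area. By Corollary 1(a), no such identification can carry (P1), (P2) over to a non-circular road for all fleets that fit on it, once $L$ is small.

D3. *Arrangement:* Theorem 4 fails on a ring-road. For $p=1$, a single hexagonal lattice cut to the annulus is nearly optimal, and its rows follow the road only in six thin sectors. Any departure from circularity forces alignment with the road as $L\to0$.

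Two features are shared.

S1. *Cost of decentralization:* Local feedback accommodates as many cruising vehicles as any other strategy.

S2. *Set-point:* Requiring the common lap time $2\pi/\omega^*$ costs no capacity.

## 5. Examples

By (3.10), the asymptotic gain $G-1$ over lanes is the area average of $1/h(\gamma(r))-1$. Some values of this quantity are:

| $\gamma$ | 0 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|
| $1/h(\gamma)-1$ | 15.5% | 8.3% | 3.5% | 0.8% | 0 |

*Ovals.* Let the inner boundary have support function $R_{in}+b\cos2\vartheta$, where $0<3b<R_{in}$. The parallel curves have radius of curvature $r-3b\cos2\vartheta$. Therefore $\beta=-\frac{3b}{2r}\sin2\vartheta$ and $\gamma(r)=3b/(r\sqrt p)$, so the loss of capacity is of first order in $b$. For $p=1$, a parallel curve with axis ratio $13:11$ already has $\gamma=1/4$.

*Stadiums.* Join two straight stretches of length $\ell$ by semicircles. Then $\beta$ rises by $\ell/r$ on each straight stretch and falls by the same amount on each bend, so $\gamma(r)=\ell/(r\sqrt p)$. The junctions can be smoothed with an arbitrarily small change of $\gamma$. Take $R_{in}=64$, $R_{out}=74$ and $\ell=84$, roughly the shape of a running track. For $p=1$ the asymptotic gain is zero. For the weight $p=5.11$ used in [17], it lies between 2.4% and 3.5%.

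## 6. Proofs

**Proof of Lemma 1:** The map $Y=(X,\sqrt{p-1}\,r)$ is a smooth embedding of the compact set $Z$ into $\mathbb R^3$, and $d(z,\tilde z)=|Y(\tilde z)-Y(z)|$. Thus $c_0|\tilde z-z|\le d\le C_0|\tilde z-z|$ for suitable constants.

A road point lies on the outward normal through its nearest point on the inner boundary. By injectivity of (2.1), $r-R_{in}$ is therefore its distance to that boundary. Hence $|X(\tilde z)-X(z)|\ge|\tilde r-r|$, and so $d\ge\sqrt p\,|\tilde r-r|$. Both lower bounds are invariant under a common phase shift, which proves (3.3).

By Taylor's theorem, after enlarging $C_0$, the vector $Y(\tilde z+\alpha)-Y(z+\alpha)$ differs from $dY(r_0,\varphi+\alpha)(\tilde z-z)$ by at most the right-hand side of (3.4). By (2.3), the latter vector has norm

$$|S_\tau\Phi_{r_0}(\tilde z-z)|,\qquad\text{where }\tau=\frac{\beta(r_0,\varphi+\alpha)-\beta_0}{\sqrt p}.$$

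As $\alpha$ varies, $\tau$ covers exactly $[-\gamma(r_0)/2,\gamma(r_0)/2]$. Minimizing over $\alpha$ gives (3.4). ◁

**Proof of Lemma 2:** Regularity follows by differentiation under the integral sign. All terms of (3.5) are non-negative. Since $0<\omega^*<v_{\max}/R_{out}$, a bound on $H$ keeps $v_i$ away from $0$ and $v_{\max}$. It also keeps $r_i$ away from the boundaries and $|s_i|$ away from $\Theta$.

Finally, $\alpha\mapsto d(z+\alpha,\tilde z+\alpha)$ has minimum $D$ and Lipschitz constant at most $2R_{out}$. As $V$ is non-increasing,

$$\bar V(z,\tilde z)\ge\frac1{4\pi R_{out}}\int_D^{D+4\pi R_{out}}V(x)\,dx.$$

The right-hand side tends to $+\infty$ as $D\to L^+$. Thus a bound on $H$ also keeps each $D_{i,j}$ away from $L$. ◁

**Proof of Theorem 1:** (a) Fix $i\ne j$. By (P1), $L_1:=\inf_td_{i,j}(t)>L$. Choose $t_k\to+\infty$ along which $D_{i,j}$ tends to its lower limit and $w(t_k)\to\bar w\in\Omega$.

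Put $\omega_l=\bar v_l/\bar r_l>0$. Since $s_l\to0$ and $F_l\to0$, (2.4) gives $z_l(t_k+t)\to\bar z_l+\omega_lt$ for every fixed $t\ge0$. Therefore

$$d(\bar z_i+\omega_it,\ \bar z_j+\omega_jt)\ge L_1\qquad\text{for all }t\ge0.$$

If $\omega_i=\omega_j$, this says that $D(\bar z_i,\bar z_j)\ge L_1$. Otherwise one of the two limit motions laps the other, so at some time they lie on the same normal segment. Their distance at that time is $\sqrt p\,|\bar r_i-\bar r_j|$, and (3.3) again gives $D(\bar z_i,\bar z_j)\ge L_1$.

(b) The closed-loop vector field is $C^1$ on $\Omega^*$. Since $W$ is invariant under a common phase shift, $\sum_i\partial W/\partial\varphi_i=0$. Moreover,

$$\dot\varphi_i-\omega^*=e_i+\frac{v_i}{r_i}\big(\beta(z_i)-\tan(s_i/2)\big)\sin s_i.$$

The $i$-th kinetic term in (3.5) has derivative $e_iq_i$ with respect to $v_i$, and $-e_i/(r_i^2(v_{\max}-v_i))$ with respect to $r_i$. Hence

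$$\begin{aligned}\dot H&=\sum_ie_i\Big(q_iF_i+\frac{\partial W}{\partial\varphi_i}\Big)+\sum_i\sin s_i\Big(\frac{A\dot s_i}{(\cos s_i-\cos\Theta)^2}+v_i\Lambda_i\Big)\\&=-\mu_1\sum_ie_i^2-\mu_2\sum_i\sin^2s_i.\end{aligned}$$

By Lemma 2, the solution stays in a compact subset of $\Omega^*$, which gives (P1).

By LaSalle's principle [11], the limit set of the solution is invariant and contained in $\{e_i=s_i=0\text{ for all }i\}$. On this limit set, $\dot s_i=\dot r_i=\dot e_i=0$, and hence $F_i=0$. Since $F_i$ and $\dot s_i$ are continuous functions of the state, (P2) follows. ◁

The proof of Theorem 2 rests on an inequality for triangles. For $\gamma\in[0,1]$, let $\mathcal T_\gamma$ be the class of triangles with $\gamma$-admissible vertices and circumradius at most $1.3$. For $T\in\mathcal T_\gamma$, denote the side lengths by $a\le b\le c$, the largest angle by $\psi$, and twice the area by $\Delta$. Each angle has sine at least $1/2.6>\sin(\pi/8)$. Thus

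$$\text{all angles of }T\text{ lie in }(\pi/8,\,3\pi/4).\tag{6.1}$$

Define

$$f(x)=\min\Big(1-\frac1{\sqrt2},\ \frac{(x^2-2)_+}{4}\Big)<0.3$$

and the adjusted area

$$Q(T)=\begin{cases}\Delta-f(a)-f(b)-f(c),&\psi\le\pi/2,\\ \Delta-f(a)-f(b)+1-\sin\psi,&\psi>\pi/2.\end{cases}$$

**Lemma 3:** *Let $\gamma\in[0,1]$ and $T\in\mathcal T_\gamma$. Then $Q(T)\ge h(\gamma)$. If $\gamma>0$ and equality holds, then $T$ is non-obtuse, has a horizontal side of length $1$, and has height $h(\gamma)$ over that side.*

**Proof of Lemma 3:** Write $h=h(\gamma)\le1$. We use the following observation twice. If $u$ is a side vector and $S_\tau u=(x,y)$ has length $1$ for some $|\tau|<\gamma/2$, then $|S_\tau u|^2$ is minimal there. Its derivative $2xy$ vanishes, so $S_\tau u$ is horizontal or vertical.

*Case 1: $\psi>\pi/2$.* By (6.1) and the inequality $ab-1\ge(a-1)+(b-1)$,

$$Q-1=(ab-1)\sin\psi-f(a)-f(b)\ge\Big(\frac{a-1}{\sqrt2}-f(a)\Big)+\Big(\frac{b-1}{\sqrt2}-f(b)\Big).$$

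The function $(x-1)/\sqrt2-f(x)$ vanishes at $x=1$ and is positive for $x>1$. So $Q\ge1$, with equality only if $a=b=1$. For $\gamma>0$, the observation shows that two unit sides cannot enclose an obtuse angle, and so $Q>1$.

*Case 2: $\psi\le\pi/2$ and $c>\sqrt2$.* We show that $Q>1$. Let $m=(a^2+b^2-c^2)/2\in[0,a^2/2]$, so that $\Delta^2=a^2b^2-m^2$.

If $b\le\sqrt2$, then $f(a)=f(b)=0$ and $m\le1$. Hence

$$\Delta^2\ge a^2+b^2-1-m^2=c^2-1+2m-m^2\ge1+4f(c)>(1+f(c))^2.$$

If $b>\sqrt2$, we use $b^2\ge2+4f(b)$ and $\Delta^2\ge a^2b^2-a^4/4$. The last expression increases with $a\in[1,b]$. Therefore

$$\begin{aligned}a\le\sqrt2&\ \Rightarrow\ \Delta^2\ge b^2-\tfrac14\ge\tfrac74+4f(b)>(1.3+f(b))^2,\\ a>\sqrt2&\ \Rightarrow\ \Delta^2\ge2b^2-1\ge3+8f(b)>(1.3+2f(b))^2.\end{aligned}$$

In the first line $f(a)=0$, and in the second $f(a)\le f(b)$. As $f(c)<0.3$, both lines give $Q>1$.

*Case 3: $\psi\le\pi/2$ and $c\le\sqrt2$.* Here $Q=\Delta$. We assume $\Delta\le h$, and show that $\Delta=h$ and that $T$ has the stated form when $\gamma>0$.

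Let $u_k=(x_k,y_k)$, $k=1,2,3$, be the side vectors, oriented so that their sum is zero. For $|\tau|\le\gamma/2$, put

$$\xi_k(\tau)=|S_\tau u_k|^2-1\ge0,\qquad\xi=(\xi_1,\xi_2,\xi_3),\qquad\chi=\xi_1+\xi_2+\xi_3.$$

Shears preserve area, so Heron's formula gives, for every $\tau$,

$$4\Delta^2=3+2\chi+\chi^2-2|\xi|^2.\tag{6.2}$$

Since $|\xi|\le\chi$, it follows that

$$(1-\chi(\tau))^2\ge4(1-\Delta^2).\tag{6.3}$$

At $\tau=0$ we have $\xi_k\le1$, so $|\xi|^2\le\chi$, and (6.2) gives $4\Delta^2\ge3+\chi(0)^2$. Thus $\Delta\ge\sqrt3/2$ and $\chi(0)\le1$. This settles $\gamma=0$, so let $\gamma>0$.

Suppose first that $\chi(\tau)=1$ for some $|\tau|<\gamma/2$. Then (6.3) gives $\Delta=1=h$, and (6.2) gives $|\xi|=\chi=1$. So $S_\tau T$ has sides $1,1,\sqrt2$. By the observation, one of its two perpendicular unit sides is horizontal. Shears fix horizontal vectors, so $T$ has the stated form.

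Otherwise, by continuity, $\chi<1$ on the open interval. Then (6.3) gives

$$\chi(\tau)\le1-2\sqrt{1-\Delta^2}=\Delta\,g(\Delta)\qquad\text{for all }|\tau|\le\gamma/2.\tag{6.4}$$

Let $\xi^\pm,\chi^\pm$ be the values at $\tau=\pm\gamma/2$. Then $\xi_k^+-\xi_k^-=2\gamma x_ky_k$. From $u_3=-u_1-u_2$ we obtain

$$2\sum_k(x_ky_k)^2-\Big(\sum_kx_ky_k\Big)^2=(x_1y_2+x_2y_1)^2-4x_1y_1x_2y_2=\Delta^2.$$

Using $\xi^+\cdot\xi^-\ge0$, $|\xi^\pm|\le\chi^\pm$ and (6.4), we conclude that

$$\begin{aligned}4\gamma^2\Delta^2&=2|\xi^+-\xi^-|^2-(\chi^+-\chi^-)^2\\&\le2(\chi^+)^2+2(\chi^-)^2-(\chi^+-\chi^-)^2\\&=(\chi^++\chi^-)^2\le4\Delta^2g(\Delta)^2.\end{aligned}\tag{6.5}$$

Thus $\gamma\le g(\Delta)$, that is, $\Delta\ge h$. So $\Delta=h$, and equality holds throughout (6.5).

In particular $|\xi^\pm|=\chi^\pm$, so each of $\xi^+$ and $\xi^-$ has at most one non-zero entry. Some $\xi_k$ therefore vanishes at both endpoints. It is a non-negative convex quadratic on the interval, so it vanishes identically. Hence $u_k=\pm(1,0)$, and the height over this side is $\Delta=h$. ◁

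**Proof of Theorem 2:** Write $h=h(\gamma)$. We first check the lattice. Consider a non-zero vector $(j+k/2,\,kh)$ with $j,k\in\mathbb Z$. If $k=0$, $|k|\ge2$ or $h=1$, all its shears have length at least $1$. If $|k|=1$ and $\gamma<1$, the first coordinate of each shear with $|\tau|\le\gamma/2$ has modulus at least $(1-\gamma h)/2=\sqrt{1-h^2}$. So the lattice is $\gamma$-admissible.

For the remaining claims we may assume $\gamma\le1$, because a $\gamma$-admissible set with $\gamma>1$ is $1$-admissible. For $|\tau|\le1/2$, the operator norm of $S_\tau^{-1}$ is at most $(1+\sqrt{17})/4<1.3$. Hence

$$|u|\ge1.3\ \Rightarrow\ m_\gamma(u)\ge1.\tag{6.6}$$

(a) Extend $P$ periodically by $(M+2)\mathbb Z^2$. As long as some point of the plane is at distance at least $1.3$ from the current set, add that point and its periodic copies. The process terminates. By (6.6), it yields a $\gamma$-admissible periodic set, with $\tilde n\ge\#P$ points per period.

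Take a periodic Delaunay triangulation of this set. Circumdisks have no points of the set in their interiors, so all triangles belong to $\mathcal T_\gamma$. Counting angles shows that there are $2\tilde n$ triangles per period.

Let $T$ be obtuse. By (6.1), $1-\sin\psi\le1-1/\sqrt2$ and $|\cos\psi|\le\sin\psi$. Since $c^2\ge2+2|\cos\psi|$, we also have

$$1-\sin\psi=\frac{\cos^2\psi}{1+\sin\psi}\le\frac{|\cos\psi|}2\le\frac{c^2-2}{4}.$$

Thus $1-\sin\psi\le f(c)$.

Let $\tilde T$ be the triangle across the longest side of $T$. The two angles opposite a Delaunay edge have sum at most $\pi$, so this side faces an acute angle in $\tilde T$. Consequently, $f(c)$ is subtracted in $Q(\tilde T)$. Different obtuse triangles are matched in this way with different subtracted terms. Summing over one period and using Lemma 3,

$$2\tilde nh\le\sum_TQ(T)\le\sum_T\Delta(T)=2(M+2)^2.\tag{6.7}$$

This proves (a).

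(b) Let $E=(M+2)^2-h\,\#P$. By (6.7),

$$\sum_T(Q(T)-h)\le2E,\qquad\tilde n-\#P\le E/h.$$

Call a triangle *bad* if one of its side vectors is at distance at least $\varepsilon$ from

$$B=\{\pm(1,0)\}\cup\big([-1,1]\times\{\pm h\}\big).$$

Up to translation, the pairs $(\gamma,T)$ with $\gamma\in[\gamma_0,1]$ and $T\in\mathcal T_\gamma$ bad form a compact set. The function $Q(T)-h(\gamma)$ is lower semicontinuous, because $f(c)$ is subtracted on the closed set $\psi\le\pi/2$ and all other contributions are continuous. By Lemma 3 it is positive on this compact set. So it is at least some $\eta=\eta(\gamma_0,\varepsilon)>0$ there, and there are at most $2E/\eta$ bad triangles per period.

By (6.1), every vertex has degree less than $16$. Discard the points of $P$ that belong to a bad triangle or are adjacent to an added point. At most $(6/\eta+19)E$ points are discarded.

Let $u$ be a remaining point. An edge to another periodic copy of $P$ has length at least $2$ and would make its triangles bad. So all neighbors of $u$ lie in $P$.

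Consider a triangle whose angle at $u$ contains the direction $(1,0)$. Of its two sides issuing from $u$, one has second coordinate $\ge0$ and the other $\le0$. If neither were within $\varepsilon$ of $\pm(1,0)$, the third side would have second coordinate of modulus at least $2h-2\varepsilon>h+\varepsilon$, and the triangle would be bad. So one side is within $\varepsilon$ of $\pm(1,0)$, and by (6.1) the sign is $+$.

Next, consider a triangle whose angle at $u$ contains the direction $(0,1)$. By (6.1), one of its sides makes an angle less than $3\pi/8$ with this direction. The second coordinate of that side exceeds $\cos(3\pi/8)>\varepsilon$, so the side is within $\varepsilon$ of $[-1,1]\times\{h\}$.

The two opposite directions are symmetric. Hence $u$ is $\varepsilon$-regular. ◁

**Proof of Theorem 3:** By Theorem 1, $N(L)$ is the largest number of interior points of $Z$ with pairwise swept distances greater than $L$.

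Let $L$ be small. Divide $[R_{in},R_{out}]$ into $\lceil L^{-1/2}\rceil$ intervals of equal length $\rho$. The map $z\mapsto\Phi_{r_0}(r-r_0,\varphi)$ sends the band $r_0\le r\le r_0+\rho$ onto the cylinder

$$(\mathbb R/2\pi r_0\mathbb Z)\times[0,\sqrt p\,\rho].$$

The maps $\Phi_{r_0}$ and their inverses are uniformly bounded, and $m_{\gamma(r_0)}(u)$ is uniformly comparable to $|u|$.

*Upper bound.* Cover each cylinder by $\lceil2\pi r_0/(\sqrt p\,\rho)\rceil$ squares of side $\sqrt p\,\rho$, called cells. Assign each vehicle to one cell containing it. For two vehicles in the same cell, $|z_j-z_i|=O(\sqrt L)$, and (3.4) gives

$$D_{i,j}=\big(1+O(\sqrt L)\big)\,m_{\gamma(r_0)}\big(\Phi_{r_0}(z_j-z_i)\big).\tag{6.8}$$

Let $L_-=L(1-C_1\sqrt L)$, where $C_1$ is a sufficiently large constant. After division by $L_-$, the vehicles of a cell form a $\gamma(r_0)$-admissible set in a square of side $M=\sqrt p\,\rho/L_-$. This side is of order $L^{-1/2}$. By Theorem 2(a),

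$$\begin{aligned}n\le\sum_{\text{cells}}\frac{(M+2)^2}{h(\gamma(r_0))}&=\big(1+O(\sqrt L)\big)\sum_{\text{bands}}\frac{2\pi\sqrt p\,r_0\,\rho}{L^2\,h(\gamma(r_0))}\\&=G\,N_{lane}(L)+O(L^{-3/2}).\end{aligned}\tag{6.9}$$

The last step uses the Lipschitz continuity of $r/h(\gamma(r))$.

*Lower bound.* Let $L_+=L(1+C_1\sqrt L)$. In each band, scale the lattice of Theorem 2(a), with $\gamma=\gamma(r_0)$, by

$$l=\frac{2\pi r_0}{\lfloor2\pi r_0/L_+\rfloor}\in[L_+,\,L_++O(L^2)].$$

The scaled lattice contains $(2\pi r_0,0)$, so it defines a point set on the cylinder. Place vehicles at those points whose coordinate $r$ is farther than $L/c_0$ from both ends of the band.

If $|z_j-z_i|>L/c_0$, then $D_{i,j}>L$ by (3.3). Otherwise the two vehicles lie in the same band, and $\Phi_{r_0}(z_j-z_i)$ is a non-zero vector of the scaled lattice. Then (3.4) gives

$$D_{i,j}\ge l-C_0(\rho+L/c_0)L/c_0>L$$

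for sufficiently large $C_1$. The band holds

$$\frac{2\pi r_0}{l}\left(\frac{\sqrt p\,\rho}{l\,h(\gamma(r_0))}-O(1)\right)$$

vehicles. Summing over the bands gives $G\,N_{lane}(L)-O(L^{-3/2})$.

*Static capacity.* In each cell, $\beta$ varies by only $O(\sqrt L)$. Freeze it at one point of the cell, and compose $\Phi_{r_0}$ with the corresponding shear from the proof of Lemma 1. In the resulting coordinates, $d$ is the Euclidean distance up to a factor $1+O(\sqrt L)$. The cell becomes a parallelogram of the same area and of perimeter $O(\sqrt L)$.

By the classical hexagonal bound [6], the maximal number of points with mutual distances at least $1$ in a convex plane set is $2/\sqrt3$ times its area, up to an error $O(1+\text{perimeter})$. Apply this at the scales $L_-$ and $L_+$. For the lower bound, omit one cell per band to remove overlaps, and omit margins of width $O(L)$ in the other cells. The cells have total area $L^2N_{lane}(L)+O(\sqrt L)$, so the second formula in (3.11) follows. ◁

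**Proof of Theorem 4:** Since the road is not a ring-road, $\gamma_0=\min(1,\min_r\gamma(r))$ is positive. Apply Theorem 2(b), with a small $\varepsilon_1\le1/10$, to the rescaled set in each cell of the preceding upper bound. Let $n_{\text{cell}}$ be the number of vehicles in a cell. As $h\le1$, (6.9) and (3.11) show that the number of vehicles that are not $\varepsilon_1$-regular is at most

$$K\sum_{\text{cells}}\left(\frac{(M+2)^2}{h(\gamma(r_0))}-n_{\text{cell}}\right)=K\big(N(L)-n+O(L^{-3/2})\big).$$

For an $\varepsilon_1$-regular vehicle $i$ and either sign, there is a vehicle $j$ with

$$|\Phi_{r_0}(z_j-z_i)\mp(L_-,0)|\le\varepsilon_1L.$$

There is also a vehicle $k$ with

$$|\sqrt p\,(r_k-r_i)\mp h(\gamma(r_0))L_-|\le\varepsilon_1L,\qquad|\Phi_{r_0}(z_k-z_i)|\le(\sqrt2+\varepsilon_1)L.$$

Here $\beta_0$ is bounded, $r_i-r_0=O(\sqrt L)$ and $L_-/L=1+O(\sqrt L)$. Choosing first $\varepsilon_1$ and then $L_0$ small enough, and using (6.8) for $D_{i,k}$, we obtain (3.12) and (3.13). Enlarging $K$ completes the proof. ◁

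**Proof of Corollary 1:** We have $1\le1/h(\gamma)\le2/\sqrt3$. The upper value is taken only at $\gamma=0$, and the lower value exactly for $\gamma\ge1$. Both equivalences therefore follow from Theorem 3 and the continuity of $\gamma(r)$.

On a non-circular road, $N(L)<N_0(L)$ for small $L$. Every $n$ with $N(L)<n\le N_0(L)$ has the property stated in (a).

Along a straight stretch of length $\ell$, $\vartheta$ is constant and $\varphi$ increases by $\ell/r$. Thus $\gamma(r)\ge\ell/(r\sqrt p)$, which gives the last claim in (b). ◁

**Proof of Proposition 1:** Put $\zeta=0$ at the middle of the stretch. For $|r\varphi|\le\sqrt p\,R_{out}+L/2$, we then have

$$X=X_0(0)+r\varphi\,X_0'(0)+(r-R_{in})\nu(0).$$

Suppose that vehicles $i$ and $j$ lie in the band $R_k-L/\sqrt p\le r\le R_k$, and that $\phi=\varphi_j-\varphi_i$ satisfies $|\phi|\le L/R_k$. Shift their phases to $\alpha-\phi/2$ and $\alpha+\phi/2$, where $|\alpha|\le\sqrt p$. Both vehicles are then on the stretch, and their longitudinal offset is

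$$\alpha(r_j-r_i)+\phi\,(r_i+r_j)/2.$$

The second term has modulus at most $L$. With $y=\sqrt p\,|r_j-r_i|\le L$, we can choose $\alpha$ so that the offset has modulus at most $L-y$. Hence $D_{i,j}^2\le(L-y)^2+y^2\le L^2$.

In $\Omega^*$, the phases of vehicles in this band therefore differ by more than $L/R_k$. Since $2\pi R_k>L$, the band holds at most $2\pi R_k/L$ vehicles. The bands cover the road, and Theorem 1 completes the proof. ◁

## 7. Conclusions

For identical vehicles and small safety distance, the constant-speed capacity of a smooth closed road of constant width is governed by its shear range $\gamma(r)$. The ring-road is the only such road on which the full hexagonal density can cruise. On every other road, fleets near capacity form files, and when $\gamma\ge1$ throughout, lanes are asymptotically optimal. Averaging the potential over a lap gives decentralized controllers that work on $\Omega^*$ for every feasible fleet size.

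The results concern the packing advantage of lane-free traffic under the asymptotic requirements of [17]. They do not cover vehicles of different sizes, or fleets that keep accelerating or weaving.
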